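\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\fullproof}{full proof in Appendix~\ref{app:main}}
\newtheorem{lemma}{Lemma}\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\title{Why Does a Trainable Frequency Reach Its Target?\\A Short Proof from the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A trainable-frequency model fits a target by moving its frequencies along the gradient of the loss. Poppel et al.\ proved that
a single real frequency, with optimal amplitude, phase and constant term, converges to its target from within half a resolution
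step, provided the target is at least one step from zero frequency. Their proof determines the sign of the gradient by
second-derivative estimates at high frequency and by interval arithmetic on more than $200\,000$ boxes elsewhere. We give a short
proof that can be checked by hand. The loss depends on the model frequency through two correlation coefficients. The logarithmic
slope of each is an integral from the model frequency to the target, and the integrand is positive by the Cauchy--Schwarz
inequality. The only numerical input is $\pi>3$. The proof applies to every positive target frequency. It also identifies the
largest interval of positive starts from which the flow converges for all target phases; far from zero frequency, this interval
extends asymptotically one full step to each side.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a quantum circuit with angle encoding is a finite sum of sinusoids~\citep{schuld}, and their frequencies can be
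trained together with their coefficients~\citep{jaderberg}. The loss oscillates as a function of each frequency, so the outcome
depends on the start. \citet{poppel} call a frequency with its coefficient a \emph{line}, and the distance from which it
converges to its target its \emph{reach}. Their main theorem (their Proposition~3) treats a real sinusoid with a constant term
on a window $[-T,T]$. With optimal coefficients, the reach is at least half of the resolution step $\pi/T$; with fixed
coefficients, a barrier can keep the line from its target.

The statement about the barrier follows from a direct estimate. The statement about the reach is harder, because at low
frequency the contributions of the negative frequencies and of the constant term to the gradient are not small. In this paper
we show that these contributions need not be estimated. Our contributions are:
\begin{itemize}[leftmargin=1.2em,itemsep=2pt,topsep=3pt]
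\item \emph{An identity for the slope of a correlation} (Section~\ref{sec:slope}). For both the even and the odd part of a
  line, we write the logarithmic slope of its correlation with the target as an integral of a positive function. All that is
  left to check is that the correlations themselves are positive.
\item \emph{The reach without computer assistance} (Section~\ref{sec:flow}). The half-step reach follows, for every positive
  target frequency. We include the fixed-amplitude case, by the argument of \citet{poppel}, so that their whole theorem is
  proved here.
\item \emph{The exact reach} (Section~\ref{sec:exact}). As a by-product, convergence for all target phases extends precisely
  to the first zero of one of the two correlations.
\end{itemize}
Section~\ref{sec:related} describes the earlier proof and the origin of our tools, Section~\ref{sec:setting} fixes the
notation, and Section~\ref{sec:theory} states the results.

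\section{Related work}
\label{sec:related}

\paragraph{The reach of a trainable frequency.} The closest work, and the only earlier proof we know, is that of
\citet{poppel}. They split the loss into an even and an odd part and reduce the theorem to sign conditions on two explicit
functions of two variables (their Lemmas~7 and~8). For targets more than six and eight steps from zero, respectively, these
conditions follow from bounds on $\sinc$ and its first two derivatives. For the other targets they are certified on about
$19\,000$ and $194\,000$ boxes. We replace this entire sign analysis. From their paper we take the split by parity, the estimate
in the second case of Lemma~\ref{lem:positive}, and the treatment of a fixed amplitude; each is proved again below.

\paragraph{Frequency estimation.} Refining a coarse frequency estimate by a local search is classical~\citep{rife}, and
eliminating the linear coefficients before optimising the frequency is variable projection~\citep{golub}. For several
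components, \citet{traonmilin} bound the basin of attraction of joint descent on positions and amplitudes.

\paragraph{Loewner matrices and total positivity.} Our kernels have the Christoffel--Darboux form familiar from the theory of
\citet{debranges}, which is also the source of the phase function used for Corollary~\ref{cor:exact}. The computation in
Lemma~\ref{lem:slope} is a version without poles of the classical identity
\[
  \partial_a\partial_b\log\frac{m(a)-m(b)}{a-b}=\frac{m'(a)\,m'(b)}{(m(a)-m(b))^2}-\frac1{(a-b)^2}.
\]
For increasing $m$, non-negativity of the right-hand side is Loewner's condition for matrix monotonicity of order
two~\citep{loewner}; see \citet{kozlovski} for its relation to cross-ratios and the Schwarzian derivative. A non-negative mixed
derivative of the logarithm is also the usual test for total positivity of order two~\citep{karlin}. What we add is the
observation that these ideas decide the sign of the frequency gradient, also in the presence of the constant term. No theorem
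from these works is assumed.

\section{Model and problem setting}
\label{sec:setting}

\paragraph{Model and loss.} A \emph{real line} with a constant term is the function $d+A\cos(\nu x+\varphi)$ with $A\ge0$. The
target is $\cos(\omega x+\psi)$ with $\omega>0$, and on the window $[-T,T]$ the loss is
\[
  \ell(\nu;d,A,\varphi)=\frac1{2T}\int_{-T}^{T}\bigl(d+A\cos(\nu x+\varphi)-\cos(\omega x+\psi)\bigr)^2dx .
\]
Its minimum over $d$, $A$ and $\varphi$ is the \emph{best-response loss} $\ell^\ast(\nu)$. We use the scaled frequencies
$z=\nu T$ and $w=\omega T$ and the \emph{gap} $u=w-z$, so that one resolution step is a gap of $\pi$. Substituting
$x\mapsto Tx$ turns $\ell$ and $\ell^\ast$ into the same losses on $[-1,1]$ with frequencies $z$ and $w$; we call these $L$ and
$L^\ast$. The gradient flow $\dot\nu=-\partial_\nu\ell$ becomes
\begin{equation}
  \dot u=-\dot z=T^2\,\partial_zL ,
  \label{eq:flow}
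\end{equation}
and likewise for $\ell^\ast$. Solutions are differentiable functions of the time $\tau\in[0,\infty)$.

\paragraph{Even and odd parts.} Let $\langle f,g\rangle=\frac12\int_{-1}^1fg\,dx$, and let $\sinc y=\sin y/y$ with $\sinc0=1$.
Then
\begin{equation}
  \frac12\int_{-1}^1\cos(yx+\beta)\,dx=\cos\beta\,\sinc y .
  \label{eq:mean}
\end{equation}

\begin{definition}[Kernels, correlations]\label{def:kernel}
For $z>0$ let $g_z^+(x)=\cos zx-\sinc z$ and $g_z^-(x)=\sin zx$. For $z,t>0$, the even ($+$) and odd ($-$) \emph{kernels} and
\emph{correlations} are
\[
  K_\pm(z,t)=\langle g_z^\pm,g_t^\pm\rangle,\qquad
  \rho_\pm(z,t)=\frac{K_\pm(z,t)}{\sqrt{K_\pm(z,z)\,K_\pm(t,t)}} .
\]
\end{definition}

\noindent The kernels are smooth and symmetric, and $K_\pm(z,z)>0$. Exponentials with distinct frequencies are linearly
independent on an interval, so $g_z^\pm$ and $g_t^\pm$ are not proportional for $z\ne t$. The Cauchy--Schwarz inequality is
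therefore strict:
\begin{equation}
  \rho_\pm(z,t)^2<1\qquad(z\neq t).
  \label{eq:cs}
\end{equation}
By Eq.~\eqref{eq:mean} and the product formulas for sine and cosine,
\begin{equation}
  K_-(z,t)=\frac{\sinc(z-t)-\sinc(z+t)}2,\qquad
  K_+(z,t)=\frac{\sinc(z-t)+\sinc(z+t)}2-\sinc z\,\sinc t .
  \label{eq:kernels}
\end{equation}

\section{Correlations and reach of a real line}
\label{sec:theory}

Section~\ref{sec:loss} expresses the loss through the correlations, Section~\ref{sec:slope} gives their slopes, and
Sections~\ref{sec:flow} and~\ref{sec:exact} draw the consequences for the flow. Appendix~\ref{app:proofs} contains the complete
proofs.

\subsection{The best-response loss in terms of correlations}
\label{sec:loss}

\begin{lemma}[Projection]\label{lem:loss}
For $z,w>0$,
\[
  L^\ast(z)=\cos^2\psi\;K_+(w,w)\bigl(1-\rho_+(z,w)^2\bigr)+\sin^2\psi\;K_-(w,w)\bigl(1-\rho_-(z,w)^2\bigr).
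\]
\end{lemma}

\noindent\emph{Proof sketch.} Project the target onto the orthogonal functions $1$, $g_z^+$ and $g_z^-$ (\fullproof).

The two weights do not depend on $z$. It therefore suffices to show that both correlations are positive and grow as $z$
approaches $w$.

\subsection{The slope of a correlation}
\label{sec:slope}

The next lemma is the central step: growth follows from positivity alone.

\begin{lemma}[Slope identity]\label{lem:slope}
Let $(K,\rho)$ be $(K_+,\rho_+)$ or $(K_-,\rho_-)$, and let $z,w>0$ be distinct. If $K(z,t)>0$ for all $t$ in the closed
interval between $z$ and $w$, then
\begin{equation}
  \partial_z\log\rho(z,w)=\int_z^w\frac{4zt}{(z^2-t^2)^2}\left(\frac1{\rho(z,t)^2}-1\right)dt .
  \label{eq:slope}
\end{equation}
In particular, $\partial_z\bigl(\rho(z,w)^2\bigr)$ is nonzero and has the sign of $w-z$.
\end{lemma}

\noindent\emph{Proof sketch.} For both kernels, $(z^2-t^2)K(z,t)$ has the form $p(z)q(t)-q(z)p(t)$. Differentiating its
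logarithm shows that the integrand equals $\partial_z\partial_t\log K(z,t)$. The sign is given by Eq.~\eqref{eq:cs}
(\fullproof).

\begin{lemma}[Positivity on half a step]\label{lem:positive}
If $z,t>0$ and $|z-t|\le\pi/2$, then $K_+(z,t)>0$ and $K_-(z,t)>0$.
\end{lemma}

\noindent\emph{Proof sketch.} If both frequencies are at most $\pi$, the two sines are positive and the two cosines decrease on
$(0,1)$. Otherwise the term $\sinc(z-t)$ dominates in Eq.~\eqref{eq:kernels} (\fullproof).

\subsection{A real line under gradient flow}
\label{sec:flow}

For fixed coefficients, put $\kappa=\cos(\varphi-\psi)$. Let $\gamma(y)=(y+1)/y^2$, and let $u_1$ be the zero of $\sinc'$ in
$(\pi,2\pi)$.

\begin{proposition}[Reach of a real line]\label{prop:main}
Let $T>0$, $w=\omega T>0$ and $\psi\in\mathbb R$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item \textbf{Best response.} Let $\nu$ solve $\dot\nu=-\partial_\nu\ell^\ast(\nu)$ with $\nu(0)>0$ and $|u(0)|\le\pi/2$. Then
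  $|u(\tau)|$ is non-increasing, hence at most $\pi/2$ for all $\tau\ge0$, and $u(\tau)\to0$ as $\tau\to\infty$.
\item \textbf{Fixed amplitude.} Let $w>5$, fix $d$, $A\ge0$ and $\varphi$, and let $\nu$ solve
  $\dot\nu=-\partial_\nu\ell(\nu;d,A,\varphi)$. Then $\dot u=T^2A\bigl(\kappa\sinc'(u)+e(u)\bigr)$, where
  \[
    |e(u)|\le\delta:=\gamma(2w-5)+A\,\gamma(2w-10)+2|d|\,\gamma(w-5)\qquad\text{for }|u|\le5 .
  \]
  \begin{enumerate}[label=(\roman*),leftmargin=1.6em,itemsep=0pt]
  \item Wherever $|u|\le5$ and $|\kappa\sinc'(u)|>\delta$, the signs of $\dot u$ and $A\kappa\sinc'(u)$ agree. If in addition
    $0<|u|<u_1$, a line of nonzero amplitude approaches the target for $\kappa>0$ and recedes from it for $\kappa<0$.
  \item Let $0<u_-<u_+\le5$ satisfy $\sinc'(u_-)<0<\sinc'(u_+)$ and $|\kappa|\min\{|\sinc'(u_-)|,\sinc'(u_+)\}>\delta$. If
    $|u(0)|\ge u_+$, then $|u(\tau)|\ge u_-$ for all $\tau\ge0$.
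  \end{enumerate}
\end{enumerate}
\end{proposition}

\noindent\emph{Proof sketch.} For part~(a), the three lemmas show that the flow points toward the target at every nonzero gap
of at most half a step. For part~(b), differentiate under the integral and bound three of the four terms by $\gamma$
(\fullproof).

\begin{remark}[Comparison with the original statement]
\citet{poppel} assume $w\ge\pi$ in part~(a). In that case $\nu(0)>0$ follows from $|u(0)|\le\pi/2$, so
Proposition~\ref{prop:main} contains their Proposition~3. It also covers the targets with $0<w<\pi$.
\end{remark}

\subsection{The exact reach}
\label{sec:exact}

The restriction to half a step enters only through Lemma~\ref{lem:positive}. The following corollary, which is not needed for
Proposition~\ref{prop:main}, removes it. Let $J_w$ be the connected component of $\{z>0:K_+(z,w)K_-(z,w)\neq0\}$ that
contains $w$.

\begin{corollary}[Reach for all phases]\label{cor:exact}
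Consider the best-response flow with $w>0$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item If $z(0)\in J_w$, then $z(\tau)\to w$ monotonically, for every $\psi$. Each endpoint of $J_w$ in $(0,\infty)$ is a
  stationary point for $\psi=0$ or for $\psi=\pi/2$.
\item As $w\to\infty$, the endpoints of $J_w$ are $w\pm\pi+O(1/w)$.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof sketch.} The plane curve $(q,p)$ turns monotonically about the origin, and the kernel stays positive until
it has made half a turn. Lemma~\ref{lem:slope} thus applies throughout $J_w$. Part~(b) follows from Eq.~\eqref{eq:kernels}
(\fullproof).

\section{Discussion}
\label{sec:discussion}

\paragraph{What makes the proof short.} If the mirror frequencies and the constant are treated as perturbations of $\sinc u$,
their derivatives must be compared with a main term that vanishes at the target. Equation~\eqref{eq:slope} keeps them inside
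the kernel and has this zero built in, as the empty range of integration. The one estimate that remains concerns the kernel
itself, which is positive at the target.

\paragraph{Limitations.} Like the original theorem, our results concern one line, a continuous window and gradient flow. They
make no prediction for several coupled lines, or for circuits whose coefficients are trained jointly with the frequency; such
circuits did not reach targets a quarter of a step from zero in the experiments of \citet{poppel}. We have not formalised the
proof in a proof assistant.

\paragraph{Conclusion.} A real line with optimal coefficients moves toward its target throughout the interval around the target
on which its even and odd parts correlate positively with those of the target. This interval contains every positive start
within half a step. Its radius tends to one step at high frequency, as \citet[Remark~1]{poppel} had observed numerically.

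\appendix

\section{Proofs}
\label{app:proofs}

Section~\ref{app:aux} records a standard fact about scalar flows, and Section~\ref{app:main} proves the results in the order in
which they were stated.

\subsection{Auxiliary result}
\label{app:aux}

\begin{lemma}[Convergence]\label{lem:flow}
Let $V$ be continuously differentiable on $(0,\infty)$, let $w>0$ with $V(w)=0$, and let $\dot z=V(z)$ with $z(0)>0$. Let $I$ be
the closed interval between $z(0)$ and $w$. If $(w-y)V(y)>0$ for all $y\in I\setminus\{w\}$, then $z(\tau)$ stays in $I$ and
tends to $w$ monotonically.
\end{lemma}

\begin{proof}
By the Picard--Lindel\"of uniqueness theorem, a solution that meets the equilibrium $w$ stays there. If $z(0)\ne w$, the field
at the other endpoint $z(0)$ points strictly into $I$. So $z$ stays in $I$, where it is monotone and has a limit $y$. Then
$\dot z\to V(y)$, which must be zero because $z$ is bounded. Hence $y=w$.
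\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:theory}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
As $d$, $A\ge0$ and $\varphi$ vary, the model ranges over the span of $1$, $g_z^+$ and $g_z^-$. The target is
\[
  \cos(wx+\psi)=\cos\psi\,\sinc w+\cos\psi\;g_w^+(x)-\sin\psi\;g_w^-(x).
\]
Constants, even functions of mean zero and odd functions are mutually orthogonal, so the three terms are fitted separately. The
constant is fitted exactly. The squared distance from $g_w^\pm$ to the multiples of $g_z^\pm$ is
$K_\pm(w,w)-K_\pm(z,w)^2/K_\pm(z,z)=K_\pm(w,w)\bigl(1-\rho_\pm(z,w)^2\bigr)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
\emph{Determinant form.} Equation~\eqref{eq:kernels} and the addition formula for the sine give
\begin{align*}
  (z^2-t^2)K_-(z,t)&=\sin z\cdot t\cos t-z\cos z\cdot\sin t,\\
  (z^2-t^2)K_+(z,t)&=z\sin z\cdot(\cos t-\sinc t)-(\cos z-\sinc z)\cdot t\sin t .
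\end{align*}
In both cases there are thus smooth functions $p$ and $q$ such that, for all $z,t>0$,
\begin{equation}
  D(z,t):=(z^2-t^2)K(z,t)=p(z)q(t)-q(z)p(t).
  \label{eq:det}
\end{equation}
Differentiating in $z$ and then setting $t=z$ gives
\begin{equation}
  W(z):=p'(z)q(z)-q'(z)p(z)=2z\,K(z,z).
  \label{eq:wronskian}
\end{equation}

\emph{Mixed derivative.} With subscripts for partial derivatives,
\[
  \begin{pmatrix}D&D_t\\D_z&D_{zt}\end{pmatrix}
  =\begin{pmatrix}p(z)&q(z)\\p'(z)&q'(z)\end{pmatrix}
   \begin{pmatrix}q(t)&q'(t)\\-p(t)&-p'(t)\end{pmatrix}.
\]
Taking determinants, $DD_{zt}-D_zD_t=W(z)W(t)=4zt\,K(z,z)K(t,t)$. Where $t\ne z$ and $K(z,t)>0$, we have
$\log K=\log|D|-\log|z^2-t^2|$, and therefore
\begin{equation}
  \partial_z\partial_t\log K(z,t)=\frac{4zt\,K(z,z)K(t,t)}{D(z,t)^2}-\frac{4zt}{(z^2-t^2)^2}
  =\frac{4zt}{(z^2-t^2)^2}\left(\frac1{\rho(z,t)^2}-1\right).
  \label{eq:mixed}
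\end{equation}

\emph{Integration.} The function $H(z,t)=\partial_z\log K(z,t)$ is smooth wherever $K>0$, including on the diagonal. Since $K$
is symmetric, $\frac{d}{dz}\log K(z,z)=2H(z,z)$. Hence
\[
  \partial_z\log\rho(z,w)=H(z,w)-H(z,z)=\int_z^w\partial_tH(z,t)\,dt ,
\]
which is Eq.~\eqref{eq:slope} by Eq.~\eqref{eq:mixed}. By Eq.~\eqref{eq:cs}, the integrand is positive for $t\ne z$. So the
integral has the sign of $w-z$, and so does $\partial_z(\rho^2)=2\rho^2\,\partial_z\log\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
By symmetry, let $z\le t$. If $t\le\pi$, then $\sin zx$ and $\sin tx$ are positive on $(0,1)$, and $\cos zx$ and $\cos tx$ are
strictly decreasing there. Hence $K_-(z,t)=\int_0^1\sin zx\,\sin tx\,dx>0$ and, as in Chebyshev's integral inequality,
\[
  K_+(z,t)=\frac12\int_0^1\!\!\int_0^1(\cos zx-\cos zy)(\cos tx-\cos ty)\,dx\,dy>0 .
\]
If $t>\pi$, then $z>\pi/2$. Concavity of the sine on $[0,\pi/2]$ gives $\sinc(t-z)\ge2/\pi$, and $|\sinc y|\le1/y$ for $y>0$. By
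Eq.~\eqref{eq:kernels},
\[
  K_\pm(z,t)\ge\frac1\pi-\frac1{2(z+t)}-\frac1{zt}>\frac1\pi-\frac1{3\pi}-\frac2{\pi^2}=\frac{2(\pi-3)}{3\pi^2}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{(a)} By Lemma~\ref{lem:loss}, the field $V=-T^2\partial_zL^\ast$ is smooth on $(0,\infty)$. It vanishes at $w$, where
$L^\ast$ takes its minimum $0$. Let $z>0$ with $0<|z-w|\le\pi/2$. By Lemma~\ref{lem:positive}, Lemma~\ref{lem:slope} applies to
both kernels, so both $\partial_z(\rho_\pm(z,w)^2)$ have the sign of $w-z$. The two weights in Lemma~\ref{lem:loss} are
non-negative and not both zero, so $(w-z)V(z)>0$. Lemma~\ref{lem:flow} gives the claim.

\emph{(b)} The derivative in $z$ of the integrand of $L$ is
\[
  -Ax\Bigl[2d\sin(zx+\varphi)+A\sin(2zx+2\varphi)-\sin\bigl((z+w)x+\varphi+\psi\bigr)+\sin(ux+\psi-\varphi)\Bigr].
\]
Differentiating Eq.~\eqref{eq:mean} in $y$ shows that $-x\sin(yx+\beta)$ has mean $\cos\beta\,\sinc'(y)$. Thus
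Eq.~\eqref{eq:flow} reads $\dot u=T^2A(\kappa\sinc'(u)+e(u))$ with
\[
  e(u)=-\cos(\varphi+\psi)\sinc'(2w-u)+A\cos2\varphi\,\sinc'(2w-2u)+2d\cos\varphi\,\sinc'(w-u).
\]
From $y^2\sinc'(y)=y\cos y-\sin y$ we get $|\sinc'(y)|\le\gamma(y)$ for $y>0$. Since $\gamma$ decreases and $w>5$, it follows
that $|e(u)|\le\delta$ for $|u|\le5$.

This bound gives the first claim of~(i). The function $y\cos y-\sin y$ has derivative $-y\sin y$, so it falls from $0$ to $-\pi$
on $[0,\pi]$ and rises to $2\pi$ on $[\pi,2\pi]$. The odd function $\sinc'$ therefore has the sign of $-u$ for $0<|u|<u_1$,
which gives the second claim.

In~(ii), $u$ is constant if $A=0$, so let $A>0$. The hypothesis forces $\kappa\ne0$. Put $c=u_+$ if $\kappa>0$ and $c=u_-$ if
$\kappa<0$, so that $\kappa\sinc'(c)>\delta$. By~(i) and the oddness of $\sinc'$, the derivative of $|u|$ is positive whenever
$|u|=c$. Now $|u(0)|\ge c$. If $|u(\tau_1)|<c$ for some $\tau_1$, then at the last time before $\tau_1$ with $|u|=c$ this
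derivative would be at most zero. Hence $|u(\tau)|\ge c\ge u_-$ for all $\tau\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
\emph{(a)} Fix either kernel. By Eq.~\eqref{eq:wronskian}, $W>0$ on $(0,\infty)$. So $(q,p)$ never vanishes there, and
$(q,p)=r(\cos\theta,\sin\theta)$ with smooth functions $r>0$ and $\theta$, where $\theta'=W/r^2>0$. Equation~\eqref{eq:det}
becomes
\[
  (z^2-t^2)K(z,t)=r(z)\,r(t)\sin\bigl(\theta(z)-\theta(t)\bigr).
\]
Let $z\in J_w\setminus\{w\}$. Then $|\theta(z)-\theta(w)|<\pi$, since otherwise $K(\cdot,w)$ would have a zero in $J_w$. For
every $t\neq z$ in the closed interval between $z$ and $w$, the difference $\theta(z)-\theta(t)$ therefore has modulus less than
$\pi$ and the sign of $z-t$, so $K(z,t)>0$. Lemma~\ref{lem:slope} thus applies to both kernels, and convergence follows as in
Proposition~\ref{prop:main}(a). At an endpoint of $J_w$ in $(0,\infty)$, one of the correlations vanishes, and so does the
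derivative of its square. By Lemma~\ref{lem:loss}, the endpoint is stationary for $\psi=0$ if this correlation is $\rho_+$, and
for $\psi=\pi/2$ if it is $\rho_-$.

\emph{(b)} For $w\ge3\pi$ and $|u|\le3\pi/2$ we have $z\ge w/2$, so Eq.~\eqref{eq:kernels} gives
\[
  |2K_\pm(z,w)-\sinc u|\le\frac1{z+w}+\frac2{zw}<\frac2w .
\]
On $|u|\le3\pi/2$, the quotient $\sinc(u)/(\pi-|u|)$ extends to a positive continuous function; let $m>0$ be its minimum. For
large $w$, both kernels are then positive for $|u|\le\pi-2/(mw)$ and negative at $|u|=\pi+2/(mw)$. The gaps at the two
endpoints of $J_w$ lie between these values in modulus.
\end{proof}

\end{document}
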